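# ON UNIFORM LAWS OF LARGE NUMBERS WITHOUT TIGHTNESS: THE LIMITS OF TRUNCATION

Claude

*Autonomous unpublished manuscript*

**Summary.** The truncation approach of Pötscher and Prucha yields a uniform law of large numbers for regression with a bounded loss when the data are asymptotically tight. We determine when tightness can be removed. Let the residual be definable in an o-minimal structure, and prescribe a bound on the increments of a bounded, time-invariant loss. We give a necessary and sufficient condition for the uniform law to hold for all such losses and all processes that obey the strong law for every bounded sequence of test functions. The condition is the same for independent data. For semialgebraic residuals it suffices that the derivative of the loss be $O(1/(|u|\log|u|))$. This rate is sharp for linear regression, even if the regressors grow arbitrarily slowly. For regression functions that are iterated exponentials of a linear index, each exponential adds one iterated logarithm to the critical rate.

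*Key words:* Uniform laws of large numbers, heterogeneous processes, truncation, bracketing.

## 1. INTRODUCTION

A generic uniform law of large numbers (ULLN) derives uniform convergence from scalar laws of large numbers (LLNs), whatever the source of the latter. The standard results for dependent and heterogeneous data rest on some form of equicontinuity in the parameter; see Andrews [1, 2], Newey [16] and Pötscher and Prucha [19, 20, 21]. The price of equicontinuity is visible in the example of [20, Section 5],
$$q(z,\theta)=\min\{c,|y-g(x)\theta|\}\,s(|x|).\tag{1}$$
Hoadley's [12] condition essentially calls for bounded regressors, and Andrews' [1] for a moment condition. By truncating the data, Pötscher and Prucha reduce the requirement to asymptotic tightness.

It is natural to ask whether this last requirement is needed, and if so, for which losses. We consider functions $s_t\psi(h(z_t,\theta))$, where $h$ is a residual, $\psi$ a bounded loss and $s_t$ a weight. Bounded losses are the relevant case, since for a loss that tends to infinity the usual domination condition already restricts the regressors. For (1) tightness turns out to be superfluous. In general the answer depends on how fast $\psi$ may oscillate at infinity, and the boundary can be located exactly.

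The closest earlier results come from Vapnik–Chervonenkis (VC) theory. For independent data, Nolan and Pollard [18, Lemma 22] cover linear residuals and losses of bounded variation. Laskowski's [14] theorem covers the case where both $h$ and $\psi$ are definable in an o-minimal structure; see [13, 17] for recent applications. In both cases the loss has limits at $\pm\infty$, which we do not require. Sontag [22] showed that oscillation can destroy the VC property. Moreover, our treatment of dependent, heterogeneous data needs bracketing numbers that are bounded uniformly in the distribution, and the VC property does not provide these (van Handel [10, Proposition 1.7]). For definable families such bounds follow from the cutting lemma of Chernikov and Starchenko [4], on which we build.

Section 2 introduces a truncation that depends on the parameter and uses it to characterize, for definable $h$, the increment bounds on $\psi$ under which no tightness is needed. Section 3 evaluates the criterion for semialgebraic, exponential and linear models. Section 4 contains comments on its scope. Section 5 gives a regression example just beyond the boundary, in which the ULLN fails although the regressors grow as slowly as one pleases. The proofs are in the appendices.

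## 2. PARAMETER-DEPENDENT TRUNCATION AND A BASIC EQUIVALENCE

### 2.1. *The truncation lemma*

Let $Z\subseteq\mathbb R^p$ and $\Theta\subseteq\mathbb R^d$ be non-empty. Neither set need be compact. We call $h:Z\times\Theta\to\mathbb R$ *tame* if it is definable in an o-minimal expansion of the real field.¹

A *gauge* is a nondecreasing function $W:\mathbb R\to\mathbb R$. It determines the class of losses
$$\Psi(W)=\{\psi:\mathbb R\to[0,1]:\ |\psi(u)-\psi(v)|\le|W(u)-W(v)|\text{ for all }u,v\}.$$
For smooth functions the restriction reads $|\psi'|\le W'$. Bounded gauges give losses of bounded variation.

**Definition 1.** An *$h$-matrix* is a matrix $(h(a_i,\theta_j))$ with $a_i\in Z$ and $\theta_j\in\Theta$. A matrix is *$W$-separated* if $|W(u)-W(v)|\ge1$ for any two entries $u,v$ in different positions. The gauge $W$ is *admissible* for $h$ if, for some $k$, no $k\times k$ $h$-matrix is $W$-separated.

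Every bounded gauge is admissible. In general, divide the line into the intervals $I_c=\{u:\lfloor W(u)\rfloor=c\}$, $c\in\mathbb Z$, which we call *cells*, and put $c(z,\theta)=\lfloor W(h(z,\theta))\rfloor$. The next lemma says that, after a truncation, the residual lies in one of boundedly many cells, each chosen either by the parameter alone or by the observation alone.

**Lemma 1.** *Let $h$ be Borel measurable in $z$, and suppose that no $k\times k$ $h$-matrix is $W$-separated. For each $\varepsilon\in(0,1)$ there is an integer $R=R(k,\varepsilon)$ with the following property. For every Borel probability $Q$ on $Z$ there are points $\theta_1,\dots,\theta_r\in\Theta$, $0\le r\le R$, and sets $\Lambda(\theta)$ of at most $R$ integers, such that*
$$K(\theta)=\{z:\ c(z,\theta)\in\Lambda(\theta)\ \text{ or }\ |c(z,\theta)-c(z,\theta_l)|\le1\text{ for some }l\le r\}$$
*satisfies $Q(K(\theta))\ge1-\varepsilon$ for all $\theta\in\Theta$.*

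The alternative between dependence on the row and dependence on the column is familiar from canonical Ramsey theory [6]. Here it holds for every $\theta$, outside a set of small measure.

### 2.2. *The basic equivalence*

Let $(z_t)$ be a process in $Z$ and let $(s_t)$ be nonnegative random weights. Put²
$$q_t(\theta)=s_t\psi(h(z_t,\theta)),\qquad \Delta_n=\sup_{\theta\in\Theta}\Big|n^{-1}\sum_{t=1}^n[q_t(\theta)-\mathrm Eq_t(\theta)]\Big|.$$

**Assumption L.** We have $\sup_t\mathrm Es_t<\infty$, and for every sequence of Borel functions $f_t:Z\to[0,1]$,
$$n^{-1}\sum_{t=1}^n[s_tf_t(z_t)-\mathrm Es_tf_t(z_t)]\to0\quad\text{a.s.}$$

This asks for more scalar LLNs than the local LLNs of [20], but it places no restriction on the marginal distributions of $z_t$. By McLeish [15, Theorem 2.10], applied as in [20, Lemma A5], it follows from the next assumption.

**Assumption M.** The process $(s_t,z_t)$ is $\phi$-mixing of size $-r/(2r-1)$ with $r\ge1$, or $\alpha$-mixing of size $-r/(r-1)$ with $r>1$. Furthermore $\sup_t\mathrm Es_t^{r+\delta}<\infty$ for some $\delta>0$.

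A *bracket* $[l,u]$ is the set of functions lying between two Borel functions $l\le u$. Its *$Q$-width* is $\int(u-l)\,dQ$.

**Theorem 1.** *Let $h$ be tame and let $W$ be a gauge. The following are equivalent.*

*(a) $W$ is admissible for $h$.*

*(b) For each $\varepsilon>0$ there is an $N$ such that, for all $\psi\in\Psi(W)$ and all Borel probabilities $Q$, the class $\{\psi(h(\cdot,\theta)):\theta\in\Theta\}$ is covered by $N$ brackets of $Q$-width at most $\varepsilon$.*

*(c) $\Delta_n\to0$ a.s. for every $\psi\in\Psi(W)$ and every process satisfying Assumption L.*

*(d) There is a $C$ such that $\mathrm E\Delta_n\le Cn^{-1/2}$ for all $n$, all $\psi\in\Psi(W)$ and all independent $(z_t)$, with $s_t\equiv1$.*

*(e) $\Delta_n\to0$ in probability for every $\psi\in\Psi(W)$ and all independent $(z_t)$, with $s_t\equiv1$.*

*If (a) fails, there are $\psi\in\Psi(W)$ and independent two-valued $z_t$ such that, with $s_t\equiv1$, $\limsup_n\Delta_n\ge1/2$ for every realization.*

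**Remark 1.** (i) For independent data there is thus no intermediate behavior. Either the whole class $\Psi(W)$ has the parametric rate, or the ULLN fails for one of its members.

(ii) The ULLNs of [20] also assert that the averaged expectations are equicontinuous. Without tightness this can be false. In (1) take $s\equiv1$, $g(x_t)=t$ and standard normal $y_t$. Then $\mathrm Eq_t(\theta)\to c$ for $\theta\ne0$, whereas $\mathrm Eq_t(0)$ is a constant smaller than $c$. Conditions that imply this equicontinuity therefore cannot deliver (c).

## 3. CRITICAL RATES AND A DISCUSSION OF ADMISSIBILITY

Let $\exp_j$ and $\log_j$ denote $j$-fold iterates, with $\exp_0$ the identity. Define gauges by
$$L_1(u)=\operatorname{sign}(u)\log(1+|u|),\qquad L_{j+1}=L_1\circ L_j .$$
As $|u|\to\infty$ we have $L_1'(u)\sim1/|u|$ and $L_{j+1}'(u)\sim1/(|u|\log|u|\cdots\log_j|u|)$.

**Definition 2.** Write $W\gg L_j$ if $W$ is a continuously differentiable gauge with $W'(u)/L_j'(u)\to\infty$ as $|u|\to\infty$. The gauge $L_j$ is *critical* for $h$ if it is admissible and no $W\gg L_j$ is admissible.

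**Theorem 2.** *(a) Let $h$ be semialgebraic. Then $L_2$ is admissible. Moreover, either $L_1$ is admissible or $L_2$ is critical.*

*(b) Let $j\ge0$ and $h(y,x,\theta)=y-\exp_j(x'\theta)$, where $Z=\mathbb R^{1+d}$ and $\Theta$ is a semialgebraic neighborhood of zero. Then $L_{j+2}$ is critical.*

**Remark 2.** The critical bound on $|\psi'|$ is therefore $1/(|u|\log|u|)$ for linear regression and $1/(|u|\log|u|\log\log|u|)$ for exponential regression. By part (a), no semialgebraic model has its boundary strictly between $1/|u|$ and $1/(|u|\log|u|)$. Both alternatives in (a) occur. For the location model $h=y-\theta$, every $2\times2$ $h$-matrix satisfies $u_{11}+u_{22}=u_{12}+u_{21}$, so $L_1$ is admissible by Lemma A2.

**Corollary 1.** *Let $h$ be semialgebraic. Let $\psi$ be bounded, with finite variation on $[-2,2]$ and uniformly bounded variation on the intervals $[a,a^2]$ and $[-a^2,-a]$, $a\ge2$. Under Assumption L, and hence under Assumption M, $\Delta_n\to0$ a.s.*

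Take $z_t=(y_t,g(x_t))$ and $s_t=s(|x_t|)$, with $s$ bounded as in [20]. The corollary shows that the ULLN for (1) follows from the mixing assumption of that example alone. Asymptotic stationarity, monotonicity of $|g|$ and compactness of $\Theta$ can all be dropped.

For the linear model the criterion takes a simple form for every gauge, however irregular. In particular, it does not depend on the number of regressors.

**Theorem 3.** *Let $h(y,x,\theta)=y-x'\theta$, where $Z=\mathbb R^{1+d}$ and $\Theta$ has non-empty interior. A gauge $W$ is admissible if and only if, for some $k$, there are no real numbers $y_i,x_i,\theta_j$, $1\le i,j\le k$, for which $(y_i-x_i\theta_j)$ is $W$-separated.*

## 4. ADDITIONAL COMMENTS

(i) Suppose that $q(z,\theta)$ is itself tame, with finite envelope $D(z)=\sup_\theta|q(z,\theta)|$. Put $h=q/(1+D)$ and $s_t=1+D(z_t)$, and let $\psi=W$ be $(1+u)/2$ clipped to $[0,1]$. Then $q(z_t,\theta)=2s_t\psi(h(z_t,\theta))-s_t$. Hence the mixing and domination condition of [20, Assumption 5] by itself implies the ULLN for $q$. This special case needs only the cutting lemma of [4] and the blocking argument in Appendix A.

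(ii) To go beyond bounded variation, it is essential that $\psi$ not depend on $t$. Let $W$ be any unbounded gauge, $h=y-x\theta$ and $\Theta=[-1,1]$. On the block of times $T=((\ell-1)!,\ell!]$ choose numbers $v_\sigma$, $\sigma\in\{0,1\}^T$, that together with $0$ are $W$-separated. Choose $\psi_t\in\Psi(W)$ with $\psi_t(0)=0$ and $\psi_t(v_\sigma)=\sigma_t$. Let $X=\max|v_\sigma|$, $y_t=0$ and $x_t=X\xi_t$, with independent fair bits $\xi_t$. At $\theta=-v_\sigma/X$ with $\sigma=(\xi_t)_{t\in T}$, the centered terms in the block equal $\xi_t/2$. Hence $\limsup_n\Delta_n\ge1/4$ a.s.

(iii) Theorem 1 classifies bounds on the loss. An individual loss may obey the ULLN even though it belongs to $\Psi(W)$ for an inadmissible $W$. We also do not determine the boundary for those semialgebraic models in which $L_1$ is admissible.

## 5. EXAMPLE

The counterexample in Theorem 1 is free to choose the distributions of the data. We now show that the boundary is the same within the regression model
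$$y_t=x_t\theta_0+u_t,\qquad q_t(\theta)=\psi(y_t-x_t\theta),\qquad \Theta=[-1,1],$$
with any prescribed error distribution.

**Theorem 4.** *Let $\omega:[0,\infty)\to[0,\infty)$ tend to infinity. There is an even $C^\infty$ function $\psi:\mathbb R\to[0,1]$ that vanishes on $[-e,e]$, satisfies*
$$|\psi'(u)|\le\frac{\omega(|u|)}{|u|\log|u|}\qquad(|u|>e),$$
*and has the following properties for every $\theta_0\in\Theta$ and every i.i.d. sequence $(u_t)$.*

*(a) There are independent regressors $x_t$, independent of the errors, for which $\limsup_n\Delta_n\ge1/2$ a.s.*

*(b) Let $0\le a_t\to\infty$. There are regressors with $|x_t|\le a_t$, independent of the errors, such that $z_t=(y_t,x_t)$ is $\alpha$-mixing and satisfies Assumption L with $s_t\equiv1$, and yet $\limsup_n\Delta_n\ge1/2$ a.s.*

In both parts, Assumptions 1, 2′, 3(b) and 4 of [20] hold with closed balls as truncation sets. Part (a) meets every hypothesis of [20, Corollary 2] except the moment condition on $\|z_t\|$. Part (b) shows that the tail condition, Assumption 3(a), in [20, Theorem 2] cannot be replaced by any divergent bound on the regressors. The mixing in (b) is slow, and we do not claim Assumption M there.

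By Corollary 1, the loss $\min\{c,|u|\}$ obeys the ULLN for these same processes. Hence $\min\{c,|u|\}+\varepsilon\psi(u)$ violates it for every $\varepsilon>0$. Thus tightness can be dropped for (1), but not for certain arbitrarily small smooth perturbations of (1).

## APPENDIX A

**Proof of Lemma 1.** Put
$$r_0=\lceil2k/\varepsilon\rceil,\qquad \gamma=\frac{\varepsilon}{2\binom{r_0}{k}},\qquad \eta=\frac{\gamma}{4k^3},\qquad R=\max\{r_0,\lceil1/\eta\rceil\}.$$
Let $\Lambda(\theta)=\{c:Q(c(\cdot,\theta)=c)\ge\eta\}$. This set has at most $R$ elements.

We choose the points successively, starting with none. Given $\theta_1,\dots,\theta_{j-1}$, form the sets $K(\theta)$. If some $\theta$ has $Q(Z\setminus K(\theta))>\varepsilon$, call it $\theta_j$ and call this complement $G_j$. Otherwise stop. It suffices to show that $\theta_{r_0}$ is never reached.

Suppose it is, and let $\nu(z)$ count the $j\le r_0$ with $z\in G_j$. Then
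$$\varepsilon r_0<\int\nu\,dQ\le k+r_0\,Q(\nu\ge k),$$
so $Q(\nu\ge k)\ge\varepsilon/2$. Hence there is a set $J$ of $k$ indices such that $G=\bigcap_{j\in J}G_j$ has $Q(G)\ge\gamma$. For $z\in G$, the integers $c(z,\theta_j)$, $j\in J$, differ pairwise by at least $2$. Also, for each integer $c$ and each $j\in J$,
$$Q\{z\in G:c(z,\theta_j)=c\}<\eta,$$
because this set is empty when $c\in\Lambda(\theta_j)$.

Now choose $a_1,\dots,a_k\in G$ in turn. At each step at most $3k^2$ integers lie within distance $1$ of a value $c(a_i,\theta_j)$, $j\in J$, already obtained. The points of $G$ that produce one of these integers for some $j\in J$ have measure at most $3k^3\eta<\gamma$, so they can be avoided. The resulting $k^2$ integers differ pairwise by at least $2$. The corresponding $h$-matrix is $W$-separated, a contradiction. ∎

The next lemma is the cutting argument of [4, Claim 3.5], written for Borel measures.

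**Lemma A1.** *Let $S\subseteq\mathbb R^a\times\mathbb R^b$ be definable, with sections $S_\beta=\{\zeta:(\zeta,\beta)\in S\}$. For each $\varepsilon>0$ there is an $N$ such that, for every Borel probability $Q$ on $\mathbb R^a$, the functions $\mathbf 1_{S_\beta}$ are covered by $N$ brackets of $Q$-width at most $\varepsilon$.*

**Proof.** For $C\subseteq\mathbb R^b$ let $X(C)$ be the set of $\zeta$ that belong to $S_\beta$ for some but not all $\beta\in C$. We use the following consequence of o-minimality [4, Fact 2.5, Remark 2.6 and Section 2.3.1]. There is a definable family of sets $C(\zeta_1,\dots,\zeta_l)\subseteq\mathbb R^b$ such that, for every finite $B\subseteq\mathbb R^a$ with $|B|\ge2$, the members with $\zeta_1,\dots,\zeta_l\in B$ and $X(C)\cap B=\emptyset$ cover $\mathbb R^b$.

The sets $X(C)$ form a definable family, hence a VC class [14]. By the VC theorem there is a finite $B$, of size bounded independently of $Q$, that meets every such $X(C)$ with $Q(X(C))>\varepsilon$. For each of the at most $|B|^l$ non-empty sets $C$ in the resulting cover, take the bracket formed by the indicators of $\bigcap_{\beta\in C}S_\beta$ and $\bigcup_{\beta\in C}S_\beta$. These sets are definable, hence Borel. The width is $Q(X(C))\le\varepsilon$. ∎

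**Lemma A2.** *Suppose that $W$ is not admissible for $h$. For all $k$ and $M>0$ there is a $k\times k$ $h$-matrix $(u_{ij})$ for which the numbers $|W(u_{ij})|$ are at least $M$ and differ pairwise by at least $M$.*

**Proof.** Take a $W$-separated $N\times N$ $h$-matrix. Draw $k$ row indices and $k$ column indices independently and uniformly. For any real $b$, at most $4M+2$ entries $u$ satisfy $\big||W(u)|-b\big|<M$. Given two positions in the random matrix, the second involves a draw that the first does not. Conditionally on all other draws, the second entry is uniform on a row or a column. Each requirement therefore fails with probability at most $(4M+2)/N$. There are at most $k^4$ requirements, so for large $N$ they can all be met. ∎

**Proof of Theorem 1.** *(a) implies (b).* Call $A\subseteq\mathbb R$ *simple* if $I_c\cap A$ and $I_c\setminus A$ are intervals, possibly empty, for every $c$. We first prove:

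(A.1) For simple $A$, the class $\{\mathbf 1_A(h(\cdot,\theta)):\theta\in\Theta\}$ is covered by $N_1(\varepsilon)$ brackets of $Q$-width at most $3\varepsilon$, where $N_1(\varepsilon)$ depends on neither $A$ nor $Q$.

Take $K(\theta)$ from Lemma 1. Let $B$ be $A$ or its complement, and put $S^B_\theta=\{z\in K(\theta):h(z,\theta)\in B\}$. Then
$$S^B_\theta=\Big\{z:\ h(z,\theta)\in\bigcup_{i\le R}J_i(\theta)\cup\bigcup_{i\le3R}J_i'(z)\Big\}.$$
Here the $J_i(\theta)$ are the intervals $B\cap I_c$ with $c\in\Lambda(\theta)$. The $J'_i(z)$ are the intervals $B\cap I_{c(z,\theta_l)+e}$ with $l\le r$ and $e\in\{-1,0,1\}$. Both lists are padded with empty intervals.

Encode an interval by its endpoints and its type, so that membership is a semialgebraic relation. Append the codes of the $J_i'(z)$ to $z$, which defines a Borel map, and append the codes of the $J_i(\theta)$ to $\theta$. Then $S_\theta^B$ is the preimage under this map of a section of a definable set that depends only on $h$ and $R$. Apply Lemma A1 to the image of $Q$. It covers the indicators of the $S^B_\theta$ by a number of brackets of width at most $\varepsilon$ that is independent of $A$ and $Q$.

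Let $l$ and $l'$ be the lower functions of brackets containing the indicators of $S_\theta^A$ and $S_\theta^{\mathbb R\setminus A}$. Then
$$l\le\mathbf 1_A(h(\cdot,\theta))\le1-l',\qquad \int(1-l'-l)\,dQ\le1-Q(K(\theta))+2\varepsilon\le3\varepsilon.$$
This proves (A.1).

Now let $\psi\in\Psi(W)$, and put $\psi_2=W-\lfloor W\rfloor$ and $\psi_1=\psi+\psi_2$. Both functions take values in $[0,2)$ and are nondecreasing on each cell. Hence the sets $\{\psi_i>\tau\}$ are simple, and
$$\psi=\int_0^2\big(\mathbf 1_{\{\psi_1>\tau\}}-\mathbf 1_{\{\psi_2>\tau\}}\big)\,d\tau.\tag{A.2}$$
The Riemann sum over $\tau=1/M,2/M,\dots,2$ is uniformly within $1/M$ of $\psi$. Applying (A.1) to its $4M$ terms gives $N_1(\varepsilon)^{4M}$ brackets of width at most $12\varepsilon+2/M$. This proves (b). The bracketing functions may be clipped to $[0,1]$.

*(b) implies (c).* Fix $\varepsilon\in(0,1)$ and let $\bar s=\sup_t\mathrm Es_t$. Put $n_0=0$, $n_j=\lfloor(1+\varepsilon)n_{j-1}\rfloor+1$ and $T_j=(n_{j-1},n_j]$. Define finite measures
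$$\mu_j(B)=\sum_{t\in T_j}\mathrm E[s_t\mathbf 1_B(z_t)].$$
By (b) the class is covered by brackets $[l_{ji},u_{ji}]$, $i\le N$, with values in $[0,1]$ and $\int(u_{ji}-l_{ji})\,d\mu_j\le\varepsilon\bar s|T_j|$. The number $N$ does not depend on $j$.

For each $i$ form the two sequences $f_t=l_{ji}$ and $f_t=u_{ji}$, where $j$ is determined by $t\in T_j$. Let $D_j$ be the maximum, over these $2N$ sequences, of $|\sum_{t\in T_j}[s_tf_t(z_t)-\mathrm Es_tf_t(z_t)]|$. Assumption L gives $D_j=o(n_j)$ a.s. Since the $n_j$ grow geometrically, $\sum_{i\le j}D_i=o(n_j)$ a.s. The brackets give
$$\sup_\theta\Big|\sum_{t\in T_j}[q_t(\theta)-\mathrm Eq_t(\theta)]\Big|\le D_j+\varepsilon\bar s|T_j|.$$
If $n_j<n\le n_{j+1}$, the terms with $n_j<t\le n$ contribute at most
$$\sum_{t\in T_{j+1}}(s_t+\mathrm Es_t)\le2\bar s(\varepsilon n_j+1)+o(n_j)\quad\text{a.s.},$$
by Assumption L with $f_t\equiv1$. Hence $\limsup_n\Delta_n\le3\varepsilon\bar s$ a.s., and (c) follows.

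*(a) implies (d).* Suppose that the class in (A.1) shatters $m$ points, and let $Q$ be uniform on them. A bracket of width at most $1/2$ contains at most $2^{m/2}$ of the $2^m$ patterns. Thus $m\le2\log N_1(1/6)/\log 2$, whatever the simple set $A$. By the entropy bound for VC classes [23, Theorem 2.6.4 and Corollary 2.2.8], the Rademacher averages of these classes on any $n$ points are $O(n^{-1/2})$, uniformly in $A$. By (A.2) the same holds for $\{\psi(h(\cdot,\theta))\}$. Symmetrization, which does not require identical distributions [23, Lemma 2.3.6], gives (d).

Each of (c) and (d) implies (e).

*Failure of (a) implies the last assertion and the failure of (e).* Put $n_0=0$, $n_\ell=\ell!$ and $T_\ell=(n_{\ell-1},n_\ell]$ for $\ell\ge1$. By Lemma A2 we can choose successively, for each $\ell$, an $h$-matrix with rows $a_{t,b}$ ($t\in T_\ell$, $b\in\{0,1\}$) and columns $\theta_\sigma$ ($\sigma\in\{0,1\}^{T_\ell}$), in such a way that the $W$-values of the entries of all these matrices are pairwise at least $1$ apart.

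Let $F$ be the set of the values $W(h(a_{t,b},\theta_\sigma))$ with $b\ne\sigma_t$, and put $\psi(u)=\min\{1,\operatorname{dist}(W(u),F)\}$. Then $\psi\in\Psi(W)$ and
$$\psi(h(a_{t,b},\theta_\sigma))=\mathbf 1\{b=\sigma_t\}.$$
Let $z_t=a_{t,\xi_t}$ with independent fair bits $\xi_t$. Evaluate the centered sum at $\theta_\sigma$ with $\sigma=(\xi_t)_{t\in T_\ell}$. Each term in $T_\ell$ equals $1/2$, and each earlier term is at least $-1/2$. Hence $\Delta_{n_\ell}\ge1/2-1/\ell$ for every realization. ∎

The next two proofs use the product Ramsey theorem [9, Section 5.1]. It states that if the $a\times b$ submatrices of a sufficiently large matrix are colored with a fixed number of colors, then there is a submatrix of prescribed size in which they all have the same color.

**Proof of Theorem 2.** (a) Let $k=p+d+1$. The $k\times k$ $h$-matrices form a semialgebraic set of dimension at most $k(p+d)<k^2$. Hence some nonzero polynomial $P$, of degree $g$ say, vanishes on all of them.³

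Suppose that $L_2$ is not admissible. For $v,v'\ge0$, the inequality $L_2(v')\ge L_2(v)+M$ implies $v'\ge v^{\exp M}$. By Lemma A2, for every $T>1$ there is thus a $k\times k$ $h$-matrix whose ordered absolute entries satisfy $v_1\ge T$ and $v_{i+1}\ge v_i^{g+1}$.

Compare two distinct monomials of degree at most $g$ at this matrix, and let $i$ be the largest index at which their exponents differ. The ratio of the larger absolute value to the smaller is at least $v_i/v_{i-1}^g\ge T$, where $v_0=1$. For large $T$, one term of $P$ therefore outweighs all the others together. This contradicts $P=0$, so $L_2$ is admissible.

Next suppose that $L_1$ is not admissible. Let $W\gg L_2$ and let $k$ be arbitrary. By Lemma A2, for every $T>1$ there is a $k\times k$ $h$-matrix whose absolute entries exceed $T$ and differ pairwise by factors exceeding $T$. These conditions are semialgebraic, so the entries can be chosen as semialgebraic functions of $T$. Each is then asymptotic to $cT^\kappa$ with $c\ne0$, and the exponents $\kappa$ are positive and pairwise distinct.

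For two entries of the same sign, the difference of the $L_2$-values tends in absolute value to $|\log(\kappa/\kappa')|>0$. The difference of the $W$-values therefore diverges. It also diverges for entries of opposite signs, since $W$ is unbounded in both directions. So the matrix is $W$-separated for large $T$, and $W$ is not admissible.

(b) Admissibility for $j=0$ follows from (a). Let $j\ge1$, $G=\exp_j$ and $v=x'\theta$. We use three elementary facts:

- Each $L_i$ is 1-Lipschitz.
- Multiplying the argument of $L_i$ by a factor bounded away from $0$ and $\infty$ changes its value by $O(1)$.
- $L_j(G(v))=v+O(1)$ for $v\ge0$.

Suppose that $L_{j+2}$ is not admissible. By Lemma A2 and the Ramsey theorem, for any $M$ there are arbitrarily large $h$-matrices in which the numbers $L_{j+2}(|h|)$ are at least $M$, are pairwise at least $M$ apart, and all come from the same one of the following cases. The constants below depend only on $j$, and we take $M$ large.

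*Case 1: $G(v)\ge2|y|$.* Then $G(v)/2\le|h|\le3G(v)/2$. Hence $v\ge0$ and $L_{j+2}(|h|)=L_2(x'\theta)+O(1)$. The matrix of the values $x'\theta$ is $L_2$-separated, contrary to (a).

*Case 2: $y/2<G(v)<2y$.* Then $y>|h|$, so $y$ is large. We have $|h|=G'(w)|G^{-1}(y)-v|$ for some $w$ with $y/2<G(w)<2y$. Since $G'=G\cdot\log G\cdots\log_{j-1}G$, the number $G'(w)$ is within a constant factor of $b(y)=G'(G^{-1}(y))$. Put $\tilde y=b(y)G^{-1}(y)$ and $\tilde x=b(y)x$. Then
$$L_{j+2}(|h|)=L_j\big(|L_2(\tilde y-\tilde x'\theta)|\big)+O(1).$$
The matrix of the values $\tilde y-\tilde x'\theta$ is $L_2$-separated, contrary to (a).

*Case 3: neither inequality holds.* Then $|y|/2\le|h|\le3|y|$. So $L_{j+2}(|h|)$ varies by $O(1)$ along each row, again a contradiction.

Finally let $j\ge0$ and $W\gg L_{j+2}$. The function $U(v)=-W(-\exp_{j+1}v)$ satisfies $vU'(v)\to\infty$. Take $y=0$, and let only the first coordinates of $x$ and $\theta$ be nonzero, with values
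$$x_i=\exp(V+Vi/k),\qquad\theta_l=\exp(-Vl/k^2),\qquad1\le i,l\le k.$$
For large $V$ these parameters lie in $\Theta$. The entries are $-\exp_{j+1}v$, where $v$ runs through $k^2$ points of $[V,2V]$ spaced $V/k^2$ apart. Their $W$-values differ by at least $(2k^2)^{-1}\inf_{v\ge V}vU'(v)$, which exceeds $1$ for large $V$. ∎

**Proof of Corollary 1.** After an affine change of its values, $\psi$ maps into $[0,1]$. Let $W(u)$ be its variation between $0$ and $u$, taken with the sign of $u$. Then $\psi\in\Psi(W)$. The increments of $L_2$ over the intervals $[2^{2^i},2^{2^{i+1}}]$ are bounded away from zero, so for some $C$,
$$|W(u)-W(v)|\le C\,(1+|L_2(u)-L_2(v)|).$$
If $W$ were not admissible, Lemma A2 with $M=2C$ would contradict Theorem 2(a). Now apply Theorem 1. ∎

**Proof of Theorem 3.** An affine change of the $\theta_j$ places them on a segment in $\Theta$ and can be absorbed into $y_i$ and $x_i$. So every matrix $(y_i-x_i\theta_j)$ is an $h$-matrix, and the condition is necessary.

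Conversely, suppose that $W$ is not admissible. Then there are arbitrarily large $W$-separated matrices $(u_{ij})$ of rank at most $D=d+1$. We pass to submatrices three times, always keeping arbitrarily many rows and columns.

First, by Fishburn and Graham [7], every sufficiently large matrix with distinct entries has a submatrix of prescribed size that increases lexicographically, after possibly transposing it and reversing its rows or columns. These operations preserve rank and separation. We may therefore assume that the rows are increasing and occupy disjoint intervals.

Second, color the triples $j<j'<j''$ in each row according to whether $u_{ij''}-u_{ij'}\ge u_{ij'}-u_{ij}$, and pass to a submatrix of one color. If the inequality fails there, reverse the columns. Numbering the columns from $0$, we obtain
$$u_{ij}=u_{i0}\pm v_{ij},\qquad v_{i,j+1}\ge2v_{ij}>0\qquad(j\ge1),$$
with a common sign. The matrix $(v_{ij})$ has rank at most $D$, and the doubling property survives the deletion of columns.

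Third, let $H=(D+1)!$. For $i<i'$ and $j<j'$, color the corresponding $2\times2$ submatrix of $(v_{ij})$ according to whether $v_{ij}v_{i'j'}/(v_{ij'}v_{i'j})$ lies above, below or in $[1/H,H]$. Pass to a submatrix of one color. If all ratios exceed $H$, then removing an inversion from a permutation multiplies its product of entries by more than $H$. The diagonal product then dominates in any minor of order $D+1$, so that minor is nonzero. This contradicts the rank bound. Reversing the columns excludes the second color in the same way.

After renumbering, put $x_i=v_{i1}$ and $\theta_j=v_{1j}/v_{11}$. Then $v_{ij}/H\le x_i\theta_j\le Hv_{ij}$. Choose an integer $g$ with $2^g\ge H$, so that
$$v_{i,j-g}\le x_i\theta_j\le v_{i,j+g}$$
whenever these indices are in range. Keep only those $j$ in range that are multiples of $2g+1$. The numbers $u_{i0}\pm x_i\theta_j$ then lie in pairwise disjoint closed intervals whose endpoints are entries of the original matrix. Since $W$ is monotone, they are $W$-separated. ∎

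## APPENDIX B

This appendix proves Theorem 4.

*The loss.* Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$, vanishes outside $(-1/2,1/2)$ and satisfies $|\chi'|\le5$. For $m\ge1$ let $P_m=2m2^m$ and $\delta_m=V_m/P_m$, with $V_m$ chosen below. Number the pairs $(i,b)\in\{1,\dots,m\}\times\{0,1\}$ by $\rho(i,b)\in\{1,\dots,2m\}$, and number the patterns $\sigma\in\{0,1\}^m$ by $\nu(\sigma)\in\{1,\dots,2^m\}$. Put
$$X_m(i,b)=\exp\big(V_m+\delta_m2^m\rho(i,b)\big),\qquad\lambda_m(\sigma)=\exp\big(-\delta_m\nu(\sigma)\big).$$
The $P_m$ numbers $v_m(i,b,\sigma)=\log(X_m(i,b)\lambda_m(\sigma))$ are distinct and form a progression of step $\delta_m$ in $[V_m,2V_m)$.

Choose $V_1\ge2$ and $V_m>4V_{m-1}$ so large that

- $\omega(u)\ge10P_m$ for $u\ge e^{V_m/2}$, and
- $\big|\log|e^v+u|-v\big|\le\delta_m/4$ for $v\ge V_m$ and $|u|\le m$.

Define $\psi(0)=0$ and, for $u\ne0$,
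$$\psi(u)=\sum_m\ \sum_{i,\sigma}\chi\Big(\frac{\log|u|-v_m(i,\sigma_i,\sigma)}{\delta_m}\Big).$$
At most one term is nonzero at any point, and the terms of stage $m$ vanish unless $V_m/2<\log|u|<2V_m$. In that range $|u|\log|u|\,|\psi'(u)|\le2V_m\cdot5/\delta_m=10P_m$. So $\psi$ has the stated properties. Furthermore,
$$\psi\big(u\pm X_m(i,b)\lambda_m(\sigma)\big)=\mathbf 1\{b=\sigma_i\}\qquad(|u|\le m).\tag{B.1}$$
Since $\lambda_m(\sigma)\le1$, there is a point $\theta_m(\sigma)\in\Theta$ at distance $\lambda_m(\sigma)$ from $\theta_0$.

*A lower bound.* Suppose that on a block of times ending at $n$ we have $x_t=X_m(i(t),\xi_t)$, where $i(t)$ is nonrandom and each $\xi_t$ is a fair bit independent of the errors. By (B.1), for every $\sigma$ and every $t$ in the block,
$$\mathrm Eq_t(\theta_m(\sigma))\le\tfrac12+\mathrm P(|u_1|>m).$$
Call the block *matched* if there is a $\sigma$ with $\xi_t=\sigma_{i(t)}$ throughout the block. For this $\sigma$ we have $q_t(\theta_m(\sigma))=1$ whenever $t$ is in the block and $|u_t|\le m$.

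Consider a sequence of blocks along which $m\to\infty$ and the block's share of $\{1,\dots,n\}$ tends to one. By the strong law, the share of $t\le n$ with $|u_t|>m$ tends to zero a.s. Hence $\limsup_n\Delta_n\ge1/2$ a.s. on the event that infinitely many of the blocks are matched.

*Proof of (a).* Put $n_0=0$ and $n_\ell=\ell!$ for $\ell\ge1$. On the block $(n_{\ell-1},n_\ell]$ use $m=n_\ell-n_{\ell-1}$, $i(t)=t-n_{\ell-1}$ and independent bits. Every block is matched.

*Proof of (b).* Put $n_0=1$. Choose integers $n_\ell\ge\ell n_{\ell-1}$ so large that $a_t\ge\max_{i,b}X_\ell(i,b)$ for all $t>n_\ell$. The blocks $T_\ell=(n_\ell,(\ell+1)n_\ell]$ are disjoint. Outside them put $x_t=0$. On $T_\ell$ use $m=\ell$ and $i(t)\equiv t\pmod\ell$.

The blocks are generated independently of one another and of the errors. With probability $1/\ell$, block $\ell$ is *frozen*: we draw $\ell$ independent fair bits $\sigma_i$ and put $\xi_t=\sigma_{i(t)}$. Otherwise its bits $\xi_t$ are independent and fair. Frozen blocks are matched, and a.s. infinitely many blocks are frozen. Hence $\limsup_n\Delta_n\ge1/2$ a.s.

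To check mixing, note that $(z_1,\dots,z_t)$ and $(z_{t+k},z_{t+k+1},\dots)$ are independent unless some $T_\ell$ contains both $t$ and $t+k$. Leaving that block unfrozen makes them independent, and it changes the probability of any event by at most $1/\ell$. Thus $\alpha(k)\le3/\ell(k)$, where $\ell(k)$ is the first index with $|T_\ell|>k$. This bound tends to zero.

It remains to check Assumption L. Given $f_t$, write
$$f_t(z_t)-\mathrm Ef_t(z_t)=\big[f_t(z_t)-\mathrm E(f_t(z_t)\mid x_t)\big]+c_t(2\xi_t-1),$$
where the constants satisfy $|c_t|\le1/2$ and the last term is zero outside the blocks. Given all the regressors, the bracketed terms are independent, bounded and centered. They therefore obey the strong law.

Let $S_n=\sum_{t\le n}c_t(2\xi_t-1)$ with $n\in T_\ell$, and condition on which blocks are frozen. Then $S_n$ is a weighted sum of independent signs. A sign from an earlier block is used at most $n_{\ell-1}\le n/\ell$ times. A sign from block $\ell$ is used at most $(n-n_\ell)/\ell+1\le n/\ell$ times. The squared weights therefore sum to at most $n^2/(4\ell)$, and Hoeffding's inequality gives
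$$\mathrm P(|S_n|>\varepsilon n)\le2\exp(-2\varepsilon^2\ell).$$
Choose at most $\ell^2$ points of $T_\ell$ such that each $n\in T_\ell$ exceeds one of them by at most $n_\ell/\ell$. By the Borel–Cantelli lemma, $S_n/n\to0$ a.s. along these points. Since $|S_{n+1}-S_n|\le1/2$ and $S_n$ is constant between blocks, the convergence holds along all $n$. ∎

## Endnotes

1. Such an expansion is a system of subsets of the spaces $\mathbb R^n$, called definable, that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. A function is definable if its graph is. Definable sets and functions are Borel; see van den Dries [5]. By Wilkie [24], functions built from semialgebraic functions, $\exp$ and $\log$ are tame. Continuity is not required.

2. The suprema in this paper are taken over Borel sets and involve jointly Borel functions, so they are universally measurable. We take the probability space to be complete.

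3. We use three standard facts from [3, 5]. A semialgebraic set has the same dimension as its Zariski closure. A semialgebraic family of non-empty sets admits a semialgebraic selection. A semialgebraic function of $T$ that is not eventually zero is asymptotic to $cT^\kappa$ as $T\to\infty$, with $c\neq0$ and $\kappa$ rational.
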